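# Distributed Averaging With Signed Random Graphs and Martingale Noises: Necessary and Sufficient Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic approximation averaging algorithm with additive and multiplicative measurement noises over random digraphs with real weights. Li and Wang proved mean square and almost sure average consensus for graph flows that are conditionally nonnegative, conditionally balanced and uniformly conditionally jointly connected. We determine exactly which graph flows and gains give consensus for all noise intensities of at most linear growth and all noises that, given the flow, are martingale differences with bounded conditional variances. Almost sure consensus for this class holds if and only if the responses to initial states and to single noise impulses reach consensus and the peaks of the impulse responses are square summable. Two further noise-free conditions characterize mean square convergence and unbiasedness.

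For noises independent of the graphs, we then prove consensus with a mean square rate under three hypotheses: a contraction condition on windowed conditional mean Laplacians, bounded conditional second moments of the weights, and Robbins–Monro gains of bounded variation. This result contains the theorem of Li and Wang. Finally, for positive recurrent Markovian switching with return time $T$ and gains $a(k+1)^{-\gamma}$, $1/2<\gamma<1$, almost sure consensus is guaranteed for all bounded weights with a stable mean Laplacian if and only if $E[(T/\log(e+T))^{1/\gamma}]<\infty$.

## I. Introduction

Agents that average their states over a network must cope with noisy measurements and randomly changing links. Links may also be antagonistic, which is modeled by negative weights. A run of negative weights amplifies the noise already in the network, so conditions for consensus must account for transient growth as well as connectivity.

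For nonnegative weights and additive noises, decreasing gains were analyzed by Huang and Manton [2] for fixed graphs, by Kar and Moura [3] for random link failures, and by Li and Zhang [4] for switching balanced digraphs. Huang [5] treated unbalanced digraphs through ergodic backward products of stochastic matrices. Chen, Wang, Chen and Yin [6] found the critical growth of the connection intervals for balanced digraphs. For noise-free independent models with a common steady state in expectation and a feedback property, Touri and Nedić [7] characterized ergodicity by infinite flow.

Less is known for signed weights. Li and Wang [1] allowed both kinds of noise, dependent graphs and negative weights. They required each one-step conditional mean graph to be nonnegative and balanced, so an antagonistic link cannot be predictable even one step ahead. They also required uniform conditional connectivity over windows of length $h$, and conditional moments of order $2^{\max\{h,2\}}$. Chen, Duan, Mei and Bullo [8] obtained necessary and sufficient conditions and rates for mean square convergence over signed random networks whose conditional mean matrix is constant. Niu and Wu [9] recently gave sufficient conditions for a related continuous-time problem on signed matrix-weighted networks. To our knowledge, no necessary and sufficient condition is available for a general signed flow.

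In this paper we give such a condition for the algorithm of [1]. The contributions are as follows.

I. Theorem 1 characterizes the flows and gains that give almost sure consensus, and those that give mean square and almost sure average consensus, for every measurement model satisfying (A1)–(A2) below. It assumes nothing about signs, balance, connectivity, moments or temporal dependence of the graphs. The transition matrices need not be uniformly bounded.

II. Theorem 2 strengthens the main theorem of [1] under hypotheses of the same conditional type. Nonnegativity, balance and joint connectivity are replaced by one weaker contraction condition. The moment order drops from $2^{\max\{h,2\}}$ to the optimal value $2$, and the gains need not be monotone. We also obtain a rate for the maximal future error. Under conditional balance, our variance bound is at most half that of [1].

III. For Markovian switching with bounded weights and gains $a(k+1)^{-\gamma}$, $1/2<\gamma<1$, Theorem 3 gives the exact return-time moment under which a stable mean Laplacian guarantees almost sure consensus. It covers chains for which the usual averaging condition of stochastic approximation fails.

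Section II formulates the problem, and Section III contains the main results. Section IV treats Markovian and independent flows. Section V concludes, and the Appendix proves two lemmas.

*Notation.* $\mathbf 1$ is the all-ones vector, $e_i$ is a coordinate vector, and $P=I-\mathbf 1\mathbf 1^T/N$. The 2-norm is $\|\cdot\|$ and the Frobenius norm is $\|\cdot\|_F$. Inequalities between symmetric matrices are in the semidefinite order. For a random sequence $\eta$, $\mathcal F_\eta(k)=\sigma(\eta(0),\dots,\eta(k))$, and $\mathcal F_\eta(-1)$ is trivial. The letter $C$ denotes a deterministic constant that may change from line to line.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

A weighted digraph on $N\ge2$ nodes is a real matrix $A=[a_{ij}]$ with zero diagonal. Its Laplacian is $L=\mathrm{diag}(A\mathbf 1)-A$, so $L=LP$. It is *balanced* if $\mathbf 1^TL=0$. We call $L$ *stable* if $0$ is a simple eigenvalue and all other eigenvalues have positive real parts.

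A *consensus seminorm* $|\cdot|_*$ is a seminorm on $\mathbb R^N$ with kernel $\mathbb R\mathbf 1$. For matrices $B$ with $B\mathbf 1\in\mathbb R\mathbf 1$, the induced seminorm $|B|_*$ is submultiplicative and equivalent to $\|PB\|$. By convexity, if $|I-\tau L|_*\le q<1$ for some $\tau>0$, then
$$|I-sL|_*\le1-\lambda s,\qquad 0\le s\le\tau,\quad\lambda=(1-q)/\tau.\tag{1}$$
Every stable $L$ satisfies (1) for some consensus seminorm, because $I-\tau L$ has spectral radius below one on $\mathbb R^N/\mathbb R\mathbf 1$ for small $\tau$.

### B. Problem Formulation

Let $\{A(k),k\ge0\}$ be a random graph flow with Laplacians $L(k)$. Let the gains $c(k)>0$ and the initial state $X(0)$ be deterministic. The algorithm is
$$x_i(k+1)=x_i(k)+c(k)\sum_ja_{ij}(k)\big[x_j(k)-x_i(k)+f_{ji}(x_j(k)-x_i(k))\xi_{ji}(k)\big].\tag{2}$$
Stack the noises into $\xi(k)\in\mathbb R^{N^2}$, grouped by the receiver $i$. Let $Y(k)$ be the diagonal matrix of the corresponding intensities $f_{ji}(x_j(k)-x_i(k))$. Let $D(k)\in\mathbb R^{N\times N^2}$ be block diagonal, with the rows of $A(k)$ as blocks. Then
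$$X(k+1)=W(k)X(k)+w(k),\quad W(k)=I-c(k)L(k),\quad w(k)=c(k)D(k)Y(k)\xi(k).$$

Write $\mathcal F(k)=\mathcal F_A(\infty)\vee\mathcal F_\xi(k)$ and $E_A=E[\,\cdot\,|\mathcal F_A(\infty)]$. We use the following assumptions.

**(A1)** The $f_{ji}$ are Borel, and $|f_{ji}(x)|\le\sigma|x|+b$ for some constants $\sigma,b\ge0$.

**(A2)** For some constant $\beta$ and all $k$, $E[\xi(k)|\mathcal F(k-1)]=0$ and $E[\|\xi(k)\|^2|\mathcal F(k-1)]\le\beta$ a.s.

**(A3)** $\sum_kc(k)=\infty$ and $\sum_kc^2(k)<\infty$.

**(A4)** $\sum_k|c(k+1)-c(k)|<\infty$.

**(A5)** The graph flow and the noise process are independent.

The assumptions of [1] imply all five. By itself, (A2) allows the noise distribution to depend on the graphs. We call $(f,\xi)$ *admissible* if it satisfies (A1)–(A2), possibly on an extension of the probability space.

Put $\delta(k)=PX(k)$, $V(k)=\|\delta(k)\|^2$, $\bar x(k)=\mathbf 1^TX(k)/N$ and $t_k=\sum_{i<k}c(i)$. We have $(x_i(k)-x_j(k))^2\le2V(k)$, and $\|D(k)\|$ is the largest row norm of $A(k)$. Hence
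$$\|Y(k)\|^2\le\bar V(k):=4\sigma^2V(k)+2b^2,\qquad\|D(k)\|\le\|L(k)\|.\tag{3}$$

**Definition 1.** System (2) achieves *almost sure consensus* if, for every $X(0)$, there is a finite random variable $x^*$ with $X(k)\to x^*\mathbf 1$ a.s. It achieves *mean square and almost sure consensus* if, in addition, the states are square integrable and converge in mean square. We speak of *average* consensus if also $Ex^*=\bar x(0)$.

## III. Main Results

Let $\Phi(n,k)=W(n-1)\cdots W(k)$, with $\Phi(k,k)=I$, and define
$$M(k)=\sup_{n\ge k}\|\Phi(n,k)\|,\qquad g(k)=c(k)\sup_{n>k}\|\Phi(n,k+1)D(k)\|,\qquad G=\sum_{k\ge0}g^2(k).$$
Thus $g(k)$ is the peak response to a unit noise impulse at time $k$.

For a matrix $S$, put $d_{ij}(S)=(e_i-e_j)^TS(e_i-e_j)$. For $s>0$, define $\Sigma_s(0)=I$ and
$$\Sigma_s(k+1)=W(k)\Sigma_s(k)W^T(k)+s\,c^2(k)\,\mathrm{diag}_i\Big(\sum_ja_{ij}^2(k)\big[1+d_{ij}(\Sigma_s(k))\big]\Big).\tag{4}$$
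The following conditions involve only the graphs and the gains.

**(C1)** Almost surely, $\Phi(n,0)$ and every $\Phi(n,k+1)D(k)$ converge, as $n\to\infty$, to matrices with equal rows. We write $\lim_n\Phi(n,0)=\mathbf 1\pi^T$.

**(C2)** $G<\infty$ a.s.

**(C3)** For each $s>0$, $\{\mathrm{tr}\,\Sigma_s(k),k\ge0\}$ is uniformly integrable.

**Theorem 1.** *Let the graph flow and the positive gains be arbitrary.*

*(I) System (2) achieves almost sure consensus for every admissible $(f,\xi)$ if and only if (C1) and (C2) hold. In that case $E_Ax^*=\pi^TX(0)$ and, with $K_N=81^N$,*
$$E_A\sup_n\|X(n)\|^2\le\big(2M^2(0)\|X(0)\|^2+4K_N\beta b^2G\big)\,e^{8K_N\beta\sigma^2G}\quad a.s.\tag{5}$$

*(II) It achieves mean square and almost sure consensus for every admissible $(f,\xi)$ if and only if (C1)–(C3) hold. This is average consensus if and only if, in addition, $E\pi=\mathbf 1/N$.*

**Proof.** The proof has five steps.

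**Step 1: The bound (5).** Assume (C1)–(C2), and work under the regular conditional law given the graph flow. The matrices are then deterministic. By (A2), (3) and induction, the $w(k)$ are square integrable martingale differences. Put
$$R_k(n)=\sum_{j=k}^{n-1}\Phi(n,j+1)w(j).$$
Since $\sup_{n>j}\|\Phi(n,j+1)w(j)\|\le g(j)\|Y(j)\|\|\xi(j)\|$, Lemma A.1 gives
$$E_A\max_{k\le n\le m}\|R_k(n)\|^2\le K_N\beta\sum_{j=k}^{m-1}g^2(j)E_A\bar V(j).\tag{6}$$
Let $u_m=E_A\max_{n\le m}\|X(n)\|^2$. From $X(n)=\Phi(n,0)X(0)+R_0(n)$ we get
$$u_m\le2M^2(0)\|X(0)\|^2+2K_N\beta\sum_{j<m}g^2(j)(4\sigma^2u_j+2b^2).$$
The discrete Gronwall inequality yields (5), whose right side is finite by (C1)–(C2).

**Step 2: Sufficiency in (I).** Let $r_k=\sup_{n\ge k}\|R_k(n)\|$. By (5), (6) and (C2), $E_Ar_k^2\to0$. Hence $\inf_kr_k=0$ a.s. For fixed $k$, the vector
$$X(n)-R_k(n)=\Phi(n,0)X(0)+\sum_{j<k}\Phi(n,j+1)w(j)$$
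converges to a multiple of $\mathbf 1$ by (C1). Therefore, for every $k$,
$$\limsup_{n,n'\to\infty}\|X(n)-X(n')\|\le2r_k,\qquad\limsup_{n\to\infty}\|PX(n)\|\le r_k.$$
So $X(n)\to x^*\mathbf 1$ a.s. By (5) and dominated convergence,
$$E_A\|X(n)-x^*\mathbf 1\|^2\to0\quad\text{a.s.}\tag{7}$$
Since $E_AX(n)=\Phi(n,0)X(0)$, we also get $E_Ax^*=\pi^TX(0)$.

**Step 3: Necessity in (I).** Taking $\xi\equiv0$ and $X(0)=e_i$ gives the first part of (C1). For the rest of this step, take $f_{ji}\equiv1$ and $X(0)=0$. Let $\eta_k$ be symmetric signs and let $U_k$ be uniform on $[0,1]$, all independent of each other and of the flow.

Consider the noise equal to $\eta_ke_l$ at one time $k$ and zero at all other times. It produces $X(n)=\eta_kc(k)\Phi(n,k+1)D(k)e_l$ for $n>k$. This gives the second part of (C1). In particular, each $g(k)$ is finite.

Choose $\mathcal F_A(\infty)$-measurable indices $n_k>k$ and $l_k\le N^2$ such that
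$$v_k=c(k)\Phi(n_k,k+1)D(k)e_{l_k}\quad\text{satisfies}\quad\|v_k\|\ge g(k)/(2N).$$
This is possible because the norm of a matrix with $N^2$ columns is at most $N$ times its largest column norm. Put $p_k=\min\{1,g^2(k)\}$ and
$$\xi(k)=p_k^{-1/2}\,1_{\{U_k\le p_k\}}\,\eta_ke_{l_k},$$
with $\xi(k)=0$ if $p_k=0$. This noise satisfies (A2) with $\beta=1$.

On $\{G=\infty\}$ we have $\sum_kp_k=\infty$. By the second Borel–Cantelli lemma, $\xi(k)\ne0$ for infinitely many $k$, a.s. on that event. Condition on the flow and on all the $U_j$. For each such $k$,
$$X(n_k)-X(k)=\eta_kp_k^{-1/2}v_k+z_k,$$
where $z_k$ is independent of $\eta_k$ and $\|p_k^{-1/2}v_k\|\ge1/(2N)$. So $\|X(n_k)-X(k)\|\ge1/(2N)$ with conditional probability at least $1/2$.

By the reverse Fatou lemma, this happens for infinitely many $k$ with conditional probability at least $1/2$. Thus $X(n)$ fails to converge with probability at least $\frac12\Pr(G=\infty)$. This proves (C2).

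**Step 4: Sufficiency in (II).** Let $S(k)=E_A[X(k)X^T(k)]$. Since $E[\xi(k)\xi^T(k)|\mathcal F(k-1)]\le\beta I$,
$$S(k+1)\le W(k)S(k)W^T(k)+2\beta c^2(k)\,\mathrm{diag}_i\Big(\sum_ja_{ij}^2(k)\big[b^2+\sigma^2d_{ij}(S(k))\big]\Big).$$
Take $s>2\beta\max\{b^2,\sigma^2\}$. Induction gives $S(k)\le\max\{1,\|X(0)\|^2\}\Sigma_s(k)$.

By (C3), the variables $E_A\|X(k)\|^2$ are uniformly integrable, and Fatou's lemma gives $E(x^*)^2<\infty$. Hence the variables in (7) are uniformly integrable, and their expectations tend to zero.

**Step 5: Necessity in (II), and the mean.** Conditions (C1)–(C2) are necessary by (I). For (C3), take $f_{ji}(x)=(N^{-1}+x^2)^{1/2}$ and i.i.d. $\mathcal N(0,sI)$ noises independent of the flow. Let $X^l$ be the solution started at $e_l$. Then $\sum_{l=1}^NE_A[X^l(k)X^l(k)^T]$ starts at $I$ and satisfies (4), so
$$\mathrm{tr}\,\Sigma_s(k)=\sum_lE_A\|X^l(k)\|^2.$$
Mean square convergence of each $X^l$ makes this sequence converge in $L^1$, which gives (C3).

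Finally, $Ex^*=(E\pi)^TX(0)$ for all $X(0)$, which proves the last assertion. ∎

**Remark 1.** The test noise in Step 3 has a distribution that depends on the flow. For deterministic flows it satisfies (A5), so Theorem 1 is then also exact for the smaller noise class of [1]. For random flows, the necessity of (C2) is asserted for the class (A1)–(A2).

**Remark 2.** Step 3 uses only additive noises. Hence a network that reaches almost sure consensus under all admissible additive noises does so under multiplicative noises of any intensity $\sigma$.

We next give conditions that can be checked from conditional moments. For a positive integer $h$, put
$$\Lambda_m=\sum_{k=mh}^{(m+1)h-1}E[L(k)|\mathcal F_A(mh-1)],\qquad\varepsilon_c=\sum_k\big(c^2(k)+|c(k+1)-c(k)|\big).$$

**Theorem 2.** *Assume that*

*(a) (A1)–(A5) hold;*

*(b) there are a deterministic consensus seminorm, an integer $h\ge1$ and constants $\tau>0$, $q<1$, $\rho>0$ such that*

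*(b.1) $|I-\tau\Lambda_m|_*\le q$ a.s. for all $m$;*

*(b.2) $E[\|L(k)\|^2|\mathcal F_A(k-1)]\le\rho^2$ a.s. for all $k$.*

*Then (2) achieves mean square and almost sure consensus, and there are $C,\alpha>0$ such that, for all $k$,*
$$E\sup_{n\ge k}\|X(n)-x^*\mathbf 1\|^2\le C\,(V(0)+b^2)\Big[e^{-\alpha t_k}+\sum_{j\ge0}c^2(j)e^{-\alpha(t_k-t_j)^+}\Big].\tag{8}$$
*If $\mathbf 1^T\Lambda_m=0$ a.s. for all $m$, then $|Ex^*-\bar x(0)|\le C\varepsilon_c\|\delta(0)\|$. The constants do not depend on $X(0)$, and depend on the gains only through an upper bound on $\varepsilon_c$.*

*If $\mathbf 1^TE[L(k)|\mathcal F_A(k-1)]=0$ a.s. for all $k$, then $Ex^*=\bar x(0)$ and*
$$\mathrm{Var}(x^*)\le\frac{2\hat c\beta b^2\rho_1}{N^2}+\frac{4\tilde c\beta\sigma^2\rho_1}{N^2}+\frac{\tilde c\rho_2}{N}.\tag{9}$$
*Here $\hat c=\sum_kc^2(k)$ and $\tilde c=\sum_kc^2(k)EV(k)<\infty$. The constants $\rho_1$ and $\rho_2$ are a.s. upper bounds, uniform in $k$ and $i$, for $E[\|A(k)\|_F^2|\mathcal F_A(k-1)]$ and $E[(\mathbf 1^TL(k)e_i)^2|\mathcal F_A(k-1)]$, respectively.*

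**Proof.**

**Step 1: Smoothing the seminorm.** Choose $\eta>0$ with $(1+\eta)^2q<1$. By compactness of the dual unit ball, there are linear functionals $\ell_1,\dots,\ell_r$ with
$$\max_i|\ell_i(x)|\le|x|_*\le(1+\eta)\max_i|\ell_i(x)|.$$
Choose $p\ge2$ with $r^{1/p}\le1+\eta$. The seminorm $(\sum_i|\ell_i(x)|^p)^{1/p}$ is within a factor $1+\eta$ of $|x|_*$. So it satisfies (b.1) with $(1+\eta)^2q$ in place of $q$. We use this seminorm from now on, with $\lambda$ as in (1).

For $p\ge2$, the function $\varphi(z)=\|z\|_p^2$ satisfies the standard smoothness inequality $\varphi(z+y)\le\varphi(z)+\nabla\varphi(z)^Ty+(p-1)\varphi(y)$; see [10]. Thus, for fixed $x$ and a centered random vector $y$,
$$E|x+y|_*^2\le|x|_*^2+(p-1)E|y|_*^2.\tag{10}$$

**Step 2: Decay of the products.** Let $E_m=E[\,\cdot\,|\mathcal F_A(mh-1)]$. With $k$ ranging over the window $mh\le k<(m+1)h$, put
$$\bar c_m=\max_kc(k),\quad\varepsilon_m=\bar c_m^2+\sum_k|c(k+1)-c(k)|,\quad B_m=I-\Phi((m+1)h,mh).$$
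Then $\sum_m\varepsilon_m\le\varepsilon_c$.

Each term in the expansion of $B_m$ is a product of Laplacians at *distinct* times $k_1<\dots<k_j$. Successive conditioning and (b.2) give $E_m\prod_i\|L(k_i)\|^2\le\rho^{2j}$. The first-order part of $B_m$ is $\sum_kc(k)L(k)$, and $|c(k)-\bar c_m|\le\varepsilon_m$ in the window. Consequently
$$E_m\|B_m\|^2\le C\bar c_m^2,\qquad\|E_mB_m-\bar c_m\Lambda_m\|\le C\varepsilon_m.\tag{11}$$
Both $B_m$ and $\Lambda_m$ annihilate $\mathbf 1$. By (1), (10) and (11), every $\mathcal F_A(mh-1)$-measurable $x$ satisfies
$$E_m|(I-B_m)x|_*^2\le(1-\lambda\bar c_m+C\varepsilon_m)|x|_*^2.$$
If $\bar c_m>\tau$, then (1) does not apply, but $\varepsilon_m>\tau^2$ and the inequality holds after enlarging $C$.

Iterate this over the complete windows contained in $[k,n)$. At most $2h$ factors remain, and each satisfies $E[\|W(i)\|^2|\mathcal F_A(i-1)]\le C$. With $\alpha=\lambda/h$ we obtain
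$$E[\|P\Phi(n,k)\|^2|\mathcal F_A(k-1)]\le Ce^{-\alpha(t_n-t_k)}.\tag{12}$$

**Step 3: Conditions (C1)–(C2).** We have
$$\Phi(n+1,k)-\Phi(n,k)=-c(n)L(n)P\Phi(n,k).\tag{13}$$
By (b.2) and (12), the conditional $L^2$ norm of this difference given $\mathcal F_A(k-1)$ is at most $Cc(n)e^{-\alpha(t_n-t_k)/2}$. The sum of these bounds over $n\ge k$ is at most $C$, by comparison with an integral.

Hence $\Phi(n,k)$ converges a.s. and in $L^2$. Its limit has equal rows, by (12) and $t_n\to\infty$. Since $g(k)\le c(k)M(k+1)\|L(k)\|$, we also get
$$E[M^2(k)|\mathcal F_A(k-1)]\le C,\qquad E[g^2(k)|\mathcal F_A(k-1)]\le Cc^2(k).\tag{14}$$
So (C1)–(C2) hold, and Theorem 1 gives almost sure consensus.

**Step 4: The rate.** By (A5), the bounds (b.2), (12) and (14) remain valid when $\mathcal F_\xi(\infty)$ is added to the conditioning. The variable $V(k)$ is measurable with respect to $\mathcal F_A(k-1)\vee\mathcal F_\xi(\infty)$. Orthogonality of the noise terms under $E_A$ therefore gives
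$$EV(n)\le Ce^{-\alpha t_n}V(0)+C\sum_{k<n}c^2(k)e^{-\alpha(t_n-t_k)}E\bar V(k).\tag{15}$$
Gronwall's inequality yields $\sup_kEV(k)\le C(V(0)+b^2)$.

For $n\ge k$ we have $X(n)-\bar x(k)\mathbf 1=\Phi(n,k)\delta(k)+R_k(n)$. By (6) and (14),
$$E\sup_{n\ge k}\|X(n)-\bar x(k)\mathbf 1\|^2\le C\,EV(k)+C(V(0)+b^2)\sum_{j\ge k}c^2(j).$$
The same supremum bounds $\|x^*\mathbf 1-\bar x(k)\mathbf 1\|^2$. Together with (15), this proves (8). The right side of (8) tends to zero by dominated convergence.

**Step 5: Mean and variance.** Suppose $\mathbf 1^T\Lambda_m=0$ for all $m$. Telescoping $E\bar x(mh)=N^{-1}\mathbf 1^TE\Phi(mh,0)X(0)$ gives
$$Ex^*-\bar x(0)=-\frac1N\sum_m\mathbf 1^TE\big[(E_mB_m-\bar c_m\Lambda_m)P\Phi(mh,0)\big]\delta(0).$$
The bias bound follows from (11) and (12).

Now suppose $\mathbf 1^TE[L(k)|\mathcal F_A(k-1)]=0$ for all $k$. Then $\bar x(k)$ is an $L^2$-bounded martingale with respect to $\mathcal F_A(k-1)\vee\mathcal F_\xi(k-1)$, so $Ex^*=\bar x(0)$. Its increments are
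$$N^{-1}\big(-c(k)\mathbf 1^TL(k)\delta(k)+\mathbf 1^Tw(k)\big).$$
The two terms are orthogonal by (A2), and
$$E(\mathbf 1^TL(k)\delta(k))^2\le N\rho_2EV(k),\qquad E(\mathbf 1^Tw(k))^2\le c^2(k)\beta\rho_1E\bar V(k).$$
Summing over $k$ gives (9). ∎

**Remark 3.** Theorem 2 contains [1, Theorem 1]. Under the hypotheses of that theorem, $\Lambda_m$ is balanced, $\|\Lambda_m\|\le h\rho$, and $x^T\Lambda_mx\ge\theta\|Px\|^2$ for some $\theta>0$. So (b.1) holds with
$$|x|_*=\|Px\|,\qquad\tau=\theta/(h\rho)^2,\qquad q^2=1-\theta^2/(h\rho)^2.$$
The first two terms of the variance bound in [1] are at least twice those of (9). Its third term is $2\hat c\rho_2q_x/N$, where $q_x\ge\sup_kE\|X(k)\|^2\ge\tilde c/\hat c$. Hence (9) is at most half that bound.

**Remark 4.** Condition (b.1) covers flows excluded by [1]. Here are two such classes.

(i) Suppose each $\Lambda_m$ is the Laplacian of a nonnegative, possibly unbalanced digraph whose edges of weight at least $\theta>0$ contain a spanning tree. The root may vary. With $\tau=1/(2h\rho)$, each $I-\tau\Lambda_m$ is stochastic, and its diagonal and tree entries are at least $\eta=\min\{1/2,\tau\theta\}$.

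In a product of $r=N^2$ such matrices, some root occurs at least $N$ times, so all entries of its column are at least $\eta^r$. The product therefore contracts $\mathrm{osc}(x)=\max_ix_i-\min_ix_i$ by the factor $q^r:=1-\eta^r$. The Rota–Strang construction $|x|_*=\sup q^{-n}\mathrm{osc}(S_n\cdots S_1x)$, with the supremum over all $n\ge0$ and all such matrices $S_i$, gives (b.1).

(ii) Suppose $A(k)$ is a uniformly ergodic Markov chain with bounded weights and stable stationary mean Laplacian $\bar L$. Then $\Lambda_m/h\to\bar L$ uniformly as $h\to\infty$, so (b.1) holds for large $h$. The one-step conditional means may be signed and unbalanced.

**Remark 5.** The moment order in (b.2) cannot be lowered. Take $\xi\equiv0$ and $L(k)=u(k)P$, where the $u(k)>0$ are i.i.d. with infinite variance and finite moments of all orders below $2$. Then (b.1) holds, but $EV(n)=\infty$ for all $n\ge1$ if $V(0)>0$.

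**Remark 6.** For $c(k)=a(k+1)^{-\gamma}$ with $1/2<\gamma<1$, the bound (8) is $O(k^{1-2\gamma})$. This order was obtained in [8] for a constant conditional mean and without the supremum. It cannot be improved in general. On a fixed connected undirected graph with additive white noise, $E(x^*-\bar x(k))^2$ is a positive multiple of $\sum_{j\ge k}c^2(j)$.

## IV. Special Cases

### A. Markovian switching flow

Let $r(k)$ be an irreducible positive recurrent Markov chain on a countable set, with stationary distribution $\mu$. Assume $r(0)=o$, and let $T$ be the first return time to $o$. A *weight assignment* is a bounded map $z\mapsto A_z$ from states to weighted digraphs; it defines the flow $A(k)=A_{r(k)}$. We call it *mean-stable* if $\bar L=\sum_z\mu(z)L_z$ is stable.

**Theorem 3.** *Let $c(k)=a(k+1)^{-\gamma}$ with $a>0$ and $1/2<\gamma<1$. If*
$$E\big[(T/\log(e+T))^{1/\gamma}\big]<\infty,\tag{16}$$
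*then (2) achieves almost sure consensus for every mean-stable weight assignment and every admissible $(f,\xi)$.*

*If (16) fails, there is a mean-stable assignment of undirected graphs for which $\sup_n\|X(n)\|=\infty$ a.s. when $f_{ji}\equiv1$ and the noises are i.i.d. standard Gaussian and independent of the flow.*

**Proof.** Let $0=k_0<k_1<\cdots$ be the visits to $o$, and let $T_m=k_{m+1}-k_m$. The inverse of $m\mapsto m^\gamma\log m$ has order $(t/\log t)^{1/\gamma}$. So, for each $K>0$,
$$(16)\iff\sum_m\Pr(T>Km^\gamma\log m)<\infty.\tag{17}$$

**Step 1: Fluctuations of the flow.** Assume (16), and choose a seminorm for which $\bar L$ satisfies (1). Put
$$\zeta(k)=\Big|\frac1h\sum_{i=k}^{k+h-1}L(i)-\bar L\Big|_*,\qquad Z(k)=\zeta(k)-\frac\lambda2,\qquad Q(k)=\sup_{n\ge k}\sum_{i=k}^{n-1}Z(i).$$
By the $L^1$ ergodic theorem, we can fix $h$ so that $Z(0)$ has stationary mean $\nu<0$. Since $\mu(o)>0$, we have $n^{-1}\sum_{i<n}Z(i)\to\nu$ a.s. also for the chain started at $o$. It follows that, a.s. for all large $k$, the supremum defining $Q(k)$ is attained at some $n\le2k$.

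Let $H_m=\sum_{k_m\le i<k_{m+1}}Z(i)$. Then $|H_m|\le CT_m$, and $H_m$ depends only on excursions $m,\dots,m+h-1$. Along each residue class of $m$ modulo $h$, the $H_m$ are therefore i.i.d. The strong law gives $EH_0=\nu ET<0$.

Any interval in $[0,2k]$ consists of consecutive complete excursions and at most two partial ones, all with indices at most $2k$. By (17) and Borel–Cantelli, $\max_{m\le2k}T_m=o(k^\gamma\log k)$ a.s. Applying Lemma A.2 to each residue class gives
$$c(k)Q(k)=o(\log k)\quad\text{a.s.}\tag{18}$$

**Step 2: Conditions (C1)–(C2).** The weights are bounded and $c(j)-c(j+h)=O(c^2(j))$. Expanding the product and using (1), we get
$$|\Phi(j+h,j)|_*\le\exp\big(hc(j)(\zeta(j)-\lambda)+Cc^2(j)\big).$$
For each residue modulo $h$, the blocks $[j,j+h)\subset[k,n)$ with $j$ in that class cover all but at most $2h$ indices of $[k,n)$. This gives $h$ bounds on $|\Phi(n,k)|_*$. Their geometric mean yields
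$$|\Phi(n,k)|_*\le C\exp\Big(\sum_{j=k}^{n-1}c(j)(\zeta(j)-\lambda)\Big)\le C\exp\Big(c(k)Q(k)-\frac\lambda2(t_n-t_k)\Big).$$
The last inequality follows from summation by parts, since $c$ is decreasing.

By (13), each $\Phi(n,k)$ converges to a matrix with equal rows, and $M(k)\le Ce^{c(k)Q(k)}$. By (18), $g^2(k)\le k^{-2\gamma+o(1)}$ a.s., which is summable. Theorem 1 now applies.

**Step 3: Necessity.** Suppose (16) fails. Give all edges of the complete graph the weight $u(z)/N$, where $u(o)=1/\mu(o)$ and $u(z)=-1$ for $z\ne o$. Then $L_z=u(z)P$, and $\bar L=\mu(o)P$ is stable.

By (17), the second Borel–Cantelli lemma and $k_m/m\to ET$,
$$\limsup_m\frac{T_m}{k_m^\gamma\log k_m}=\infty\quad\text{a.s.}$$
So, for infinitely many $k=k_m$, the chain avoids $o$ at times $k+1,\dots,k+l$, where $l=\lceil2a^{-1}k^\gamma\log k\rceil$. Along these $k$,
$$c(k)\|P\Phi(k+l+1,k+1)D(k)\|=c(k)\frac{\sqrt{N-1}}{N\mu(o)}\prod_{i=k+1}^{k+l}(1+c(i))=k^{2-\gamma+o(1)}.$$
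Given the flow, $X(k+l+1)$ is Gaussian, and its variance in some unit direction is at least the square of this quantity. Hence, for every $K$, the conditional probability of $\sup_n\|X(n)\|\le K$ is zero. ∎

**Remark 7.** The sign pattern in Step 3 is that of [11, Example 1], where it shows divergence of moments under a constant gain.

**Remark 8.** Suppose $\Pr(T>t)$ has order $t^{-1/\gamma}$. Then (16) holds, but $\limsup_mT_m/m^\gamma=\infty$ a.s. For the assignment in Step 3, it follows that $\sup_{n\ge k\ge0}\|\Phi(n,k)\|=\infty$ a.s. Also, the sums $\sum_ic(i)(L(i)-\bar L)$ over intervals of bounded total gain do not tend to zero. Thus uniform stability and the usual averaging condition (see [8, Eq. (3)]) both fail, and consensus still holds.

### B. Independent graph flow

Let $\bar\Phi(n,k)=EW(n-1)\cdots EW(k)$.

**Theorem 4.** *Let the $A(k)$ be independent, and assume that*

*(i) (A1), (A2) and (A5) hold;*

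*(ii) $\sum_kc^2(k)E\|L(k)\|^2<\infty$;*

*(iii) $\sup_{n\ge k\ge0}\|\bar\Phi(n,k)\|<\infty$.*

*Then (2) achieves mean square and almost sure consensus from every initial time if and only if, for every $k$, $\bar\Phi(n,k)$ converges to a matrix with equal rows.*

**Proof.** For a deterministic start at time $k$ we have $EX(n)=\bar\Phi(n,k)X(k)$, which gives necessity. For sufficiency, write
$$X(k+1)=(EW(k))X(k)+\tilde w(k),\qquad\tilde w(k)=w(k)-c(k)(L(k)-EL(k))X(k).$$
The $\tilde w(k)$ are martingale differences for $\mathcal F_A(k)\vee\mathcal F_\xi(k)$, and
$$E\sup_{n>k}\|\bar\Phi(n,k+1)\tilde w(k)\|^2\le Cc^2(k)E\|L(k)\|^2\,(1+E\|X(k)\|^2).$$
Steps 1–2 of Theorem 1 apply with $\bar\Phi,\tilde w,E$ in place of $\Phi,w,E_A$. They give $E\sup_n\|X(n)\|^2<\infty$ and almost sure consensus. Mean square convergence follows by domination. ∎

**Remark 9.** If the mean weights are nonnegative, then (ii) makes $EW(k)$ stochastic for large $k$, so (iii) is automatic. In the setting of [1, Theorem 3], convergence therefore needs neither balance nor uniform joint connectivity, but only convergence of the mean products to matrices with equal rows.

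## V. Conclusion

We have characterized the graph flows and gains for which distributed averaging reaches consensus under all measurement models satisfying (A1)–(A2). Beyond convergence of the noise-free responses, the deciding quantity for almost sure consensus is the sum of the squared peaks of the impulse responses. The criterion gives a second-moment theorem for signed, unbalanced and dependent flows under a windowed contraction condition. It also gives an exact return-time condition for Markovian switching with bounded weights and power-law gains.

We have not optimized the constant $K_N$. Flows that react to past measurement noises need not satisfy (A2), and are not covered in general.

## Appendix

The first lemma is a matrix form of the Hájek–Rényi inequality. It is closely related to the operator-normed strong laws of Buldygin and Solntsev [12] and Buldygin and Koval [13], who showed that arbitrary matrix normalizations can be handled in finite dimension. We prove the $L^2$ maximal form needed for state-dependent noises.

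**Lemma A.1.** *Let $W(k)$ be arbitrary deterministic real $N\times N$ matrices with products $\Phi(n,k)$. Let $w(k)$ be square integrable martingale differences in $\mathbb R^N$. For every $m\ge1$,*
$$E\max_{n\le m}\Big\|\sum_{k<n}\Phi(n,k+1)w(k)\Big\|^2\le81^N\sum_{k<m}E\max_{k<n\le m}\|\Phi(n,k+1)w(k)\|^2.$$

**Proof.** Both sides are continuous in $W(0),\dots,W(m-1)$, so we may assume that these matrices are invertible. Put
$$S_n=\sum_{k<n}\Phi(k+1,0)^{-1}w(k),\qquad p_n(x)=\max_{n\le i\le m}\|\Phi(i,0)x\|.$$
The lemma then follows from this claim. For deterministic norms $p_1\ge\dots\ge p_m$ on a $d$-dimensional space and a square integrable martingale with $S_0=0$,
$$\big\|\max_np_n(S_n)\big\|_{L^2}\le(9^d-1)\Theta,\qquad\Theta^2=\sum_nE\,p_n^2(S_n-S_{n-1}).\tag{A.1}$$

We use induction on $d$; the case $d=0$ is trivial. Fix $v\ne0$. The quotient norms $\bar p_n(x)=\min_tp_n(x-tv)$ decrease in $n$ and satisfy $\bar p_n\le p_n$. By induction, $\bar Z=\max_n\bar p_n(S_n)$ satisfies $\|\bar Z\|_{L^2}\le(9^{d-1}-1)\Theta$.

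Split $\{1,\dots,m\}$ into consecutive blocks $I_1,I_2,\dots$ as follows. Let $a_j$ be the value of $p_n(v)$ at the first index of $I_j$, and continue the block as long as $p_n(v)>a_j/2$. Then $a_{j+1}\le a_j/2$. Let $n_j$ be the last index of $I_j$, with $n_0=0$.

The Hahn–Banach theorem, applied to $p_{n_j}$, gives a linear functional $\ell_j$ with $\ell_j(v)=1$ and $p_{n_j}(v)|\ell_j(x)|\le p_{n_j}(x)$. Therefore
$$a_j|\ell_j(x)|\le2p_n(x),\qquad n\le n_j.\tag{A.2}$$
For $n\in I_j$, write $x=y+tv$ with $p_n(y)=\bar p_n(x)$. Then $t=\ell_j(x)-\ell_j(y)$, so
$$p_n(x)\le3\bar p_n(x)+a_j|\ell_j(x)|.\tag{A.3}$$
For $j\ge2$, (A.2) gives $a_j|(\ell_j-\ell_{j-1})(x)|\le3p_{n_{j-1}}(x)$. Since $\ell_j-\ell_{j-1}$ vanishes on $v$, this improves to
$$a_j|(\ell_j-\ell_{j-1})(x)|\le3\bar p_{n_{j-1}}(x).\tag{A.4}$$

Define
$$y_j=\max_{n\in I_j}a_j|\ell_j(S_n)|,\qquad z_j=\max_{n\in I_j}a_j|\ell_j(S_n-S_{n_{j-1}})|.$$
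Then $y_1=z_1$, and (A.4) gives $y_j\le z_j+3\bar Z+y_{j-1}/2$ for $j\ge2$. Hence $\max_jy_j\le2\max_jz_j+6\bar Z$. By (A.3),
$$\max_np_n(S_n)\le9\bar Z+2\max_jz_j.$$
Doob's inequality and (A.2) give $\sum_jEz_j^2\le16\Theta^2$. So the left side of (A.1) is at most $9(9^{d-1}-1)\Theta+8\Theta=(9^d-1)\Theta$. ∎

**Lemma A.2.** *Let $1/2<\gamma<1$. Let $H_m$ be i.i.d. with $EH_0<0$ and $E[(|H_0|/\log(e+|H_0|))^{1/\gamma}]<\infty$. Then*
$$\max_{0\le i\le j\le n}\Big(\sum_{m=i}^jH_m\Big)^+=o(n^\gamma\log n)\quad a.s.$$

**Proof.** Fix $p\in(1,1/\gamma)$, so that $E|H_0|^p<\infty$. Put $\eta=(p-1)/2$ and choose $K$ with $\gamma\eta K>2$. Given $\epsilon>0$, let $x=\epsilon n^\gamma\log n$ and $s=\eta x^{-1}\log x$.

The inequality $e^u\le1+u+|u|^pe^{u^+}$, valid for $1\le p\le2$, gives
$$Ee^{s\min\{H_0,x\}}\le1+s\big(EH_0+s^{p-1}x^\eta E|H_0|^p\big).$$
The right side is at most $1$ for large $n$, because $s^{p-1}x^\eta\to0$. The maximal inequality for nonnegative supermartingales and a union bound over $i$ yield
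$$\Pr\Big(\max_{0\le i\le j\le n}\sum_{m=i}^j\min\{H_m,x\}\ge Kx\Big)\le(n+1)x^{-\eta K}.$$
This is summable in $n$. As in (17), the moment assumption and Borel–Cantelli give $\max_{m\le n}H_m\le x$ for all large $n$, a.s. So the maximum in the lemma is eventually at most $K\epsilon n^\gamma\log n$. Since $K$ does not depend on $\epsilon$, the lemma follows. ∎

## References

[1] T. Li and J. Wang, "Distributed averaging with random network graphs and noises," arXiv:1702.03478, 2017.

[2] M. Huang and J. H. Manton, "Coordination and consensus of networked agents with noisy measurements: Stochastic algorithms and asymptotic behavior," *SIAM J. Control Optim.*, vol. 48, 2009.

[3] S. Kar and J. M. F. Moura, "Distributed consensus algorithms in sensor networks: Link failures and channel noise," arXiv:0711.3915, 2007.

[4] T. Li and J.-F. Zhang, "Consensus conditions of multi-agent systems with time-varying topologies and stochastic communication noises," *IEEE Trans. Autom. Control*, vol. 55, 2010.

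[5] M. Huang, "Stochastic approximation for consensus: A new approach via ergodic backward products," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[6] G. Chen, L. Y. Wang, C. Chen and G. Yin, "Critical connectivity and fastest convergence rates of distributed consensus with switching topologies and additive noises," arXiv:1510.07021, 2015.

[7] B. Touri and A. Nedić, "On ergodicity, infinite flow and consensus in random models," arXiv:1001.1890, 2010.

[8] G. Chen, X. Duan, W. Mei and F. Bullo, "Linear stochastic approximation algorithms and group consensus over random signed networks: A technical report with all proofs," arXiv:1708.06851, 2017.

[9] T. Niu and X. Wu, "Non-trivial consensus on directed signed matrix-weighted networks with compound measurement noises and time-varying topologies," arXiv:2603.13828, 2026.

[10] L. Dümbgen, S. A. van de Geer, M. C. Veraar and J. A. Wellner, "Nemirovski's inequalities revisited," *Amer. Math. Monthly*, vol. 117, 2010.

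[11] A. Durmus, E. Moulines, A. Naumov, S. Samsonov and H.-T. Wai, "On the stability of random matrix product with Markovian noise: Application to linear stochastic approximation and TD learning," arXiv:2102.00185, 2021.

[12] V. V. Buldygin and S. A. Solntsev, *Asymptotic Behaviour of Linearly Transformed Sums of Random Variables*. Kluwer, 1997.

[13] V. V. Buldygin and V. A. Koval, "Strong law of large numbers with operator normalizations for martingales and sums of orthogonal random vectors," *Ukrainian Math. J.*, vol. 52, 2000.
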